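# Deciding Quadratic Bounds for Stochastic Shortest Path on Succinct MDPs with Two Guards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic shortest path (SSP) problem for succinct Markov decision processes (MDPs) with arbitrary finite control flow, additive updates of finite support, positive rewards, and a guard made of two linear inequalities. These are the two-counter VASS MDPs. Let $W(n)$ be the largest expected total reward from counter values $(n,n)$. We prove the following. (a) $W(n)$ is $\Theta(n)$, $\Theta(n^2)$, or $\Omega(n^3)$ (possibly infinite), and it is decidable which case holds. (b) In the quadratic case, away from the boundary of the guard, the value equals a computable piecewise quadratic function up to $O(n^{11/6})$. (c) In the third case the value is infinite for large $n$, unless the MDP has an exact conservation law of a specified, checkable kind. For all other MDPs in the class, it is therefore decidable whether the value is finite from every state.

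## 1 Introduction

*Succinct MDPs.* Chatterjee, Fu, Goharshady and Okati [2018] describe an infinite-state MDP by a while loop whose body is a choice among randomized update rules. For a guard with one linear inequality, they bound the SSP value by linear functions. They exclude nested loops, whose values can be super-linear, and they ask for methods that handle nesting and richer templates.

*Two guards and arbitrary control flow.* We take up both questions for additive updates and two inequalities, whose slacks we view as counters. A fair bet between the counters now lasts quadratic time. Inner loops can multiply the counters while an outer loop repeats with some probability. Growth and probability can also balance exactly. The value is then sometimes finite and sometimes infinite, so numerical approximation does not settle the matter.

*Our contributions.* For positive rewards and the supremum over policies, we obtain three results.

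1. The worst-case value is linear, quadratic, or at least cubic (possibly infinite), and the three cases can be told apart effectively.
2. The quadratic leading term consists of finitely many quadratic forms and can be computed exactly. This gives matching upper and lower bounds away from the boundary.
3. Finiteness of the value is decidable for every MDP that is not *exceptional* (Definition 1). An exceptional MDP has a part that conserves a weighted sum of the counters exactly. We do not decide finiteness for those.

We first reduce the MDP to a scale-invariant fixed-point equation, with an error small enough to cover the balanced cases (Section 3). We then give a computable bound on the number of pieces of any solution, which makes solvability a first-order question over the reals (Section 4).

*Comparison with approaches for VASS MDPs.* Brázdil et al. [2019] decide in any dimension whether expected termination time is linear, provided the graph of maximal end components is acyclic. We restrict the dimension to two, remove the acyclicity assumption, and determine the quadratic order with its exact coefficient.

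## 2 Definitions and Examples

### 2.1 Two-Guard Succinct MDPs

A *two-guard succinct MDP* has finitely many locations, each with a finite nonempty set of rules. A rule $a$ has a rational reward $r_a>0$ and a finitely supported rational distribution over pairs $(\xi,q')$, where $\xi\in\mathbb Z^2$ and $q'$ is a location. While the counters satisfy $x_1\ge0$ and $x_2\ge0$, a policy picks a rule of the current location, earns its reward, and moves from $(q,x)$ to $(q',x+\xi)$.

We write $X$ for the counter process and $T$ for the first time the guard fails. Locations encode arbitrarily nested loops with nondeterministic or probabilistic branching. The guard is the only test on the variables.

### 2.2 Stochastic Shortest Path

Let $\mathrm{val}(q,x)$ be the supremum, over history-dependent policies, of the expected reward before $T$. Put $W(n)=\max_q\mathrm{val}(q,(n,n))$. With unit rewards this is the worst-case expected termination time. When it is finite, it equals the sup-value of Chatterjee et al. [2018].

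The value is nondecreasing in $x$, since a policy can pretend that the counters are smaller. Hence it is finite everywhere exactly when every $W(n)$ is finite.

### 2.3 Illustrative Examples

**Example 1 (nested exchange).** All rewards are 1.

- Location $q_1$ can add $(-1,2)$ or move to $q_2$.
- Location $q_2$ can add $(2,-1)$, move to $q_3$, or flip a coin that leads to $q_1$ with probability $p\in(0,1)$ and to $q_4$ otherwise.
- Location $q_3$ adds $\pm(1,-1)$ with equal probabilities, forever.
- Location $q_4$ adds $(-1,-1)$, forever.

We solve this example in Section 5.

**Example 2 (conservation).** One location has two rules. Both add $\pm(1,-1)$, one with probabilities $(2/3,1/3)$ and the other with $(1/3,2/3)$. The sum $x_1+x_2$ never changes, so the value is finite. Steering toward the diagonal makes it exponential.

### 2.4 Technical Details

*Conventions.* Let $|x|=|x_1|+|x_2|$ and, for a starting point $x$, let $R=1+|x|$. Constants $c,C>0$ depend only on the MDP. An event is *negligible* at size $R$ if its probability is at most $C\exp(-R^c)$. Such bounds always follow from Azuma's inequality and (F2) below.

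A policy may *give up*, after which we count no further reward. Our lower-bound policies give up at sizes below a large constant. A point is *safe* if $\min(x_1,x_2)\ge|x|^{1/4}$, and *half-safe* if this holds with a factor $1/2$ on the right.

*Components and cycles.* Ignoring the counters leaves a finite MDP. An *end component* is a strongly connected set of locations and rules that is closed under the outcomes of those rules. The *components* are the maximal end components, together with each remaining location as a *trivial* component. A rule in no end component is an *exit*. Let $p(a,M')$ be the probability that exit $a$ leads to component $M'$.

A *cycle* $Z$ is a recurrent class of a deterministic memoryless policy. For a quantity $g_a$ attached to rules, $g_Z$ is its stationary mean on $Z$. The *drift* $\mu_Z$ is the stationary mean of $\xi$. We use three standard facts [Puterman, 1994; de Alfaro, 1997].

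- **(F1)** If $g_Z\le0$ for all cycles, there is a potential $\chi=O(\max|g|)$ with $g_a+\mathbb E\chi(q')\le\chi(q)$ for every rule. On a single cycle, $g-g_Z$ has such a potential with equality. In particular, $t$ steps of $Z$ add $t\mu_Z$, a martingale with bounded increments, and $O(1)$.
- **(F2)** Inside an end component, a policy can *walk* to any location in a time with an exponential tail.
- **(F3)** There are $\omega_M\ge1$ and $\theta<1$ with $\sum_{M'}p(a,M')\omega_{M'}\le\omega_M-1\le\theta\omega_M$ for each exit $a$ of $M$. Thus $k$ exits are taken with probability at most $C\theta^k$.

**Definition 1.** The MDP is *exceptional* if some component $M$ and vector $w>0$ satisfy both conditions below.

1. All cycles of $M$ have $w\cdot\mu_Z\le0$, and there are cycles with nonzero drift in both directions orthogonal to $w$.
2. $M$ contains an end component on which $w\cdot X+z(q)$ is almost surely constant for some function $z$, and the drifts of whose cycles have $0$ in their convex hull.

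Condition 1 determines $w$ up to scaling, so the property can be checked by enumerating end components.

*Rounds.* A *round* is a stay in one component followed by an exit. In our lower-bound policies, a round begins with a *phase*, which is empty, ends at a safe point, or gives up. A *transit* follows, which walks to an exit and takes it. These policies start at a safe point and give up if a transit step leaves the half-safe region.

**Lemma 1.** The expectation of $|X|^2$ at the moment of giving up in a transit, counted as zero if this never happens, is $O(1)$.

*Proof.* By (F2) and (F3), the number of future transit steps has an exponential tail. From a safe point of size $R$, leaving the half-safe region takes at least $cR^{1/4}$ consecutive transit steps. So each safe starting point contributes $O(1)$, and the expected number of rounds is $O(1)$. ∎

## 3 Theoretical Results

**Theorem 1 (main theorem).** For every two-guard succinct MDP, exactly one of the following holds, and it is decidable which.

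- (a) $W(n)=\Theta(n)$.
- (b) $W(n)=\Theta(n^2)$.
- (c) $W(n)=\Omega(n^3)$, with infinite values allowed.

In case (b), one can compute continuous functions $V_q$, each given by quadratic forms with algebraic coefficients on finitely many sectors, such that
$$\mathrm{val}(q,x)=V_q(x)+O(R^{11/6})\qquad\text{for all safe }x.$$
The upper bound holds for all $x\ge0$. In case (c), $W(n)=\infty$ for all large $n$ unless the MDP is exceptional.

### 3.1 Types of Components

For a nontrivial component $M$, let $\mathcal W_M=\{w\ge0: w\cdot\mu_Z\le0\text{ for all cycles }Z\text{ of }M\}$. We call $M$ *expanding* if this cone has no strictly positive vector. Otherwise
$$\mathcal W_M=\{w\ge0: w_1\ge\kappa_1w_2,\ w_2\ge\kappa_2w_1\}$$
for *exchange rates* $\kappa_1,\kappa_2\ge0$ with $\kappa_1\kappa_2\le1$. Trivial components get rates $0$.

Put $d_1=(-1,\kappa_1)$ and $d_2=(\kappa_2,-1)$. If $\kappa_1>0$, some *converting cycle* has drift a positive multiple of $d_1$. Indeed, take a cycle that excludes $(\kappa_1-\varepsilon,1)$ from $\mathcal W_M$ for arbitrarily small $\varepsilon$. The same holds for $d_2$.

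Let $w=(\kappa_1,1)+(1,\kappa_2)$. By (F1), there is $z\ge0$ such that $s=w\cdot X+z(q)$ is a supermartingale in $M$. For a rule $a$, put $\ell_a=-\mathbb E\Delta s\ge0$ and $v_a=\mathbb E(\Delta s)^2$. A cycle is *tight* if $\ell_Z=0$.

*Lossy components* have $\kappa_1\kappa_2<1$. Applying (F1) to $(\kappa_1,1)$ and to $(1,\kappa_2)$ gives $\tilde X=X+\zeta(q)$, with $\zeta\ge0$, such that every rule has $\mathbb E\Delta\tilde X\in\operatorname{cone}(d_1,d_2)$. We take $s=w\cdot\tilde X$, so $\tilde X$ is a martingale on tight cycles.

Write quadratic forms as $P=\alpha x_1^2+\gamma x_1x_2+\beta x_2^2$, and let $\|P\|$ be the largest absolute coefficient. For a tight cycle $Z$, the stationary mean of $\mathbb EP(\Delta\tilde X)$ is
$$\lambda_Z(P)=\alpha\sigma_{11}+\gamma\sigma_{12}+\beta\sigma_{22},$$
where $(\sigma_{ij})$ is the covariance matrix of $Z$. Let
$$\Phi=\tfrac12\kappa_1x_1^2+x_1x_2+\tfrac12\kappa_2x_2^2.$$
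The component is *linear* if it has no tight cycle. It is *diffusive* if it has tight cycles and all of them satisfy $\lambda_Z(\Phi)<0$. In that case $\sigma_{12}<0<\sigma_{11},\sigma_{22}$.

*Lossless components* have $\kappa_1\kappa_2=1$. Put $u=w_2X_2\in[0,s]$, and let $\nu_Z$ be the drift of $u$ on a tight cycle $Z$. Define a finite auxiliary MDP on pairs (location, side), where side 0 stands for $u\approx0$ and side 1 for $u\approx s$. It has two kinds of moves.

- Every rule of $M$ is available on each side and keeps the side.
- For each tight $Z$ with $\nu_Z>0$ and each location $q$ of $Z$, a *crossing* leads from $(q,0)$ to $(q,1)$. For $\nu_Z<0$ it leads back.

A *tour* is a return to a fixed state within a cycle of this MDP that contains a crossing. Tours exist, because both converting cycles are tight. Let $\bar r$ and $\bar v$ be the expected sums of $r_Z/|\nu_Z|$ and $v_Z/|\nu_Z|$ over the crossings of a tour. Let $\bar\ell$ be the expected sum of $\ell_a$ over its other moves.

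The component is a *shuttle* if no tight cycle has $\nu_Z=0$ and every tour has $\bar v<2\bar\ell$. We then put $\Gamma=\max\bar r/(2\bar\ell-\bar v)>0$, the maximum being over tours.

Trivial, linear, diffusive and shuttle components are *tame*. Diffusive and shuttle components are *quadratic*.

**Lemma 2.** Let $M$ be nontrivial and not expanding. Consider a policy inside $M$ and a stopping time $\tau\le T$ of finite mean.

- (a) $\mathbb E|X_\tau|\le CR$ and $\mathbb E\sup_{t\le\tau}|X_t|^2\le C(R^2+\mathbb E\tau)$.
- (b) If $g_Z\le0$ on all tight cycles, then $\mathbb E\sum_{t<\tau}g_{a_t}\le CR\max|g|$.
- (c) Suppose $\kappa_1>0$, $\min(x_1,x_2)\ge|x|^{1/4}/4$ and $R^{3/4}\le t\le x_1$. Outside a negligible event, some policy reaches a safe point within $O(R^{3/4})$ of $x+td_1$. The same holds for $d_2$.

*Proof.* (a) We have $s\ge-C$ and $|X|\le C(1+|s|)$. Apply optional stopping to $s$, and Doob's inequality to its martingale part.

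(b) For a large constant $K$, (F1) applies to $g-K\ell\max|g|$. Also $\mathbb E\sum\ell_{a_t}\le CR$.

(c) Walk to the converting cycle and run it until the mean displacement is $(t-R^{3/4}/2)d_1$. The second counter has positive drift, and the fluctuations stay below $R^{2/3}$. So the guard holds throughout, and both counters end above $cR^{3/4}$. ∎

To control errors at large scales, define
$$B(R)=\sup\ \rho^2\,\mathbb P(\text{both counters are at least }\rho\text{ at some time before }T).$$
The supremum is over $\rho$, over policies inside $M$, and over starts at $(R,R)$ in any location of $M$. Clearly $B(R)\ge R^2$.

Let $\pi_j$ be the probability of visiting a point of size about $2^j$ from which Lemma 2(c) can raise both counters to $c2^j$. Then $\pi_j\le\min(1,CB(R)4^{-j})$, so
$$\sum_j\pi_j2^{bj}=O\big(B(R)^{b/2}\big)\qquad(0<b<2).\tag{1}$$

The next two lemmas construct the policies used in the lower bounds.

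**Lemma 3 (reflection).** Let $M$ be lossy, $Z$ tight, and $P$ a quadratic form with $g_Z+\lambda_Z(P)\ge0$, where $g=0$ or $g=r$. We may declare the axis $x_2=0$ *reflecting* if $\kappa_1>0$ and $\kappa_1\gamma=2\alpha$, and symmetrically for the other axis.

From a half-safe $x$, there is a policy that runs $Z$ and makes a *push* whenever a reflecting axis is within $\sqrt{|X|}$. For every stopping time $\tau\le T$ of finite mean that does not interrupt a push, it satisfies
$$\mathbb E\Big[\sum_{t<\tau}g_{a_t}+P(X_\tau)\Big]\ge P(x)-C(1+\|P\|)B(R)^{3/4}.$$
Here $P$ counts as zero after giving up.

*Proof.* The policy first walks to $Z$. A push at size $\rho$ walks to the converting cycle, runs it for $\lceil K\sqrt\rho\rceil$ steps, and walks back. We give up if a walk exceeds $c\rho^{1/4}$ steps, or if the small counter becomes negative or ends below $2\sqrt\rho$. For large $K$ this is negligible.

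By (F1), $\sum g+P(\tilde X)+\chi(q)$ is a submartingale during steps of $Z$, for some $\chi=O(1+\|P\|)$. A push moves $X$ by $O(\sqrt\rho)$, with mean a multiple of $d_1$ up to $O(1)$. Moreover,
$$\nabla P\cdot d_1=(\kappa_1\gamma-2\alpha)x_1+(2\kappa_1\beta-\gamma)x_2,\tag{2}$$
which is $O(\|P\|\sqrt\rho)$ at the start of the push. So a push loses $O((1+\|P\|)\rho)$ in expectation.

A push also lowers $s$ by at least $c\sqrt\rho$ in expectation, because $w\cdot d_1<0$. Consider the bounded supermartingale $\min(s,K'2^j)$ for a large constant $K'$. It shows that, given one push at a size in $[2^j,2^{j+1})$, the expected number of such pushes is $O(2^{j/2})$.

Now sum the losses by (1) with $b=3/2$. Lemma 2(a) justifies optional stopping and the replacement of $\tilde X$ by $X$. ∎

**Lemma 4 (tours).** In a lossless component, a given tour can be executed repeatedly from a half-safe start, after an initial loss of $O(R)$ in $\mathbb Es^2$. An execution starting with value $s$ has a negligible probability of giving up, changes $s$ by $O(s^{2/3})$, and satisfies
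$$\mathbb E[\text{reward}]=\bar rs+O(s^{2/3}),\qquad \mathbb E\Delta(s^2)=(\bar v-2\bar\ell)s+O(s^{2/3}),\qquad \mathbb E(\Delta s)^2=\bar vs+O(s^{2/3}).$$

*Proof.* Execute a crossing by running its cycle until $u$ is within $s^{2/3}$ of the opposite side, and then until the starting location recurs. Execute the other moves literally. One conversion and one crossing put the process in position for the first tour. They use only tight cycles and $O(1)$ walks, which gives the initial loss.

Give up if the tour has more than $s^{1/10}$ moves, if $s$ changes by more than $s^{2/3}$, or if the guard fails. Each event is negligible.

By (F1) and optional stopping, a crossing lasts $s/|\nu_Z|+O(s^{2/3})$ steps in expectation. Up to $O(1)$ in total, each step contributes $r_Z$ to the reward and $v_Z$ to $s^2$. Any other move changes $s^2$ by $-2s\ell_a+O(s^{2/3})$ in expectation. This gives the first two estimates. The third follows because $\mathbb E\Delta s=-\bar\ell$ up to a negligible term. ∎

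### 3.2 Upper and Lower Bounds for a Tame Component

Let $\mathcal G$ consist of the nonnegative, nondecreasing, 2-homogeneous functions on $\mathbb R_+^2$ whose *profile* $\hat G(t)=G(1-t,t)$ is Lipschitz. Put $\|G\|=\max\hat G$ and $L=1+\|G\|+\operatorname{Lip}\hat G$.

**Definition 2.** For tame $M$ and $G\in\mathcal G$, define $\mathcal O_MG$ as follows.

- *Trivial:* $\mathcal O_MG=G$.
- *Linear:* $\mathcal O_MG(x)=\max\{G(x+td_i): i\in\{1,2\},\ t\ge0,\ x+td_i\ge0\}$.
- *Shuttle:* $\mathcal O_MG(x)=(w\cdot x)^2\max\big(\Gamma,\ \max_{y}G(y)/(w\cdot y)^2\big)$.
- *Diffusive:* $\mathcal O_MG(x)$ is the infimum of $P(x)$ over *admissible* quadratic forms. These satisfy $P\ge G$, $\kappa_1\gamma\le2\alpha$, $\kappa_2\gamma\le2\beta$, and $r_Z+\lambda_Z(P)\le0$ for all tight $Z$.

The reward-free operator $\mathcal O^0_M$ is obtained by replacing $r_Z$ and $\Gamma$ by zero.

Informally, $\mathcal O_MG$ is the leading term of the value of playing in $M$ and then stopping with payoff $G$. Both operators are monotone, $\mathcal O_M^0$ is positively homogeneous and subadditive, and $\mathcal O_M(G+H)\le\mathcal O_MG+\mathcal O^0_MH$.

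For linear $M$, we have $(1+\kappa_2)d_1+(1+\kappa_1)d_2\le0$. Hence $\mathcal O_MG(x)$ is also the maximum of $G$ on $(x+\operatorname{cone}(d_1,d_2))\cap\mathbb R_+^2$.

If $\kappa_1>0$, the maximum along $d_1$ alone has profile $f(t)\max_{t'\ge t}\hat G(t')/f(t')$, where $f$ is the profile of $(\kappa_1x_1+x_2)^2$. Where it exceeds $\hat G$, it is locally a constant multiple of $f$. If $\kappa_1=0$, this maximum is $G$ itself.

**Lemma 5.** Let $M$ be diffusive and $x>0$.

- (a) Admissible forms have nonnegative coefficients and satisfy $\nabla P\cdot d_i\le0$ on the quadrant.
- (b) The infimum at $x$ is attained, and a minimizer has $\|P\|\le CL$. If $\kappa_1=0$, then $\mathcal O_MG(1,0)=G(1,0)$.
- (c) If a minimizer has $P(x)>G(x)$, then $r_Z+\lambda_Z(P)=0$ for some tight $Z$. Moreover, $x$ lies in an open sector on which $P>G$, each of whose sides is a *contact ray* (where $P=G$) or a reflecting axis.

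Parts (a) and (b) also hold for $\mathcal O_M^0$.

*Proof.* (a) From $P\ge0$ we get $\alpha,\beta\ge0$. Then $\gamma|\sigma_{12}|\ge\alpha\sigma_{11}+\beta\sigma_{22}$ gives $\gamma\ge0$ and $\alpha,\beta\le C\gamma$.

Put $A=|\sigma_{12}|-\kappa_1\sigma_{11}/2$, which is positive because $\lambda_Z(\Phi)<0$. Since $2\alpha\ge\kappa_1\gamma$, we have $\gamma A\ge\beta\sigma_{22}$. Positive semidefiniteness gives $\sigma_{22}\ge2\kappa_1A$. Thus $\gamma\ge2\kappa_1\beta$, and (2) applies. The case of $d_2$ is symmetric.

(b) For small fixed $\varepsilon$ and large $K$, the form $KL(\Phi+\varepsilon x_1^2+\varepsilon x_2^2)$ is admissible. By (a), the infimum is attained.

By symmetry assume $x_1\ge x_2$. If $\kappa_1>0$, then $\gamma\le2\alpha/\kappa_1\le CP(x)/x_1^2\le CL$. If $\kappa_1=0$, then $G(1,0)x_1^2+KL(\Phi+\varepsilon x_2^2)$ is admissible. Comparing with it and using $\alpha\ge G(1,0)$ again gives $\gamma\le CL$. This form also gives the value at $(1,0)$.

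(c) Suppose all cycle constraints are strict. Let $n$ be a nonzero linear form vanishing at $x$. Adding a small multiple of $n^2-\varepsilon|\cdot|^2$, with $\varepsilon$ small, preserves admissibility and lowers $P(x)$. This is a contradiction.

Suppose next that the closed sector from $x$ to $(1,0)$ has no contact ray, and that $\kappa_1\gamma<2\alpha$. The ratio $\Phi/x_1^2$ increases with $x_2/x_1$. Choose $K>0$ so that $\Phi-Kx_1^2$ changes sign just beyond the ray of $x$. Adding a small multiple of this form preserves admissibility and lowers $P(x)$, again a contradiction.

So absence of contact forces $\kappa_1\gamma=2\alpha$. Then $\kappa_1>0$, since $\alpha=0$ would make the axis a contact ray. The other side is symmetric. ∎

In all four cases, $\mathcal O_MG$ and $\mathcal O^0_MG$ belong to $\mathcal G$, have Lipschitz constant $O(L)$, and are nonincreasing along $d_1$ and $d_2$.

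**Proposition 1.** Let $M$ be tame and $G\in\mathcal G$.

- (i) Every policy inside $M$ and stopping time $\tau\le T$ satisfy
$$\mathbb E\big[\text{reward}+G(X_\tau)\mathbf 1_{\tau<T}\big]\le\mathcal O_MG(x)+CLR^{11/6}.$$
The same holds for $\mathcal O_M^0$ with the reward omitted.
- (ii) From a half-safe $x$, some phase achieves at least $\mathcal O_MG(x)-CLR^{11/6}$.

*Proof of (i).* By Fatou's lemma we may take $\tau$ bounded. The trivial case is immediate.

*Linear.* Lemma 2(b) gives $\mathbb E\tau\le CR$. We have $X_\tau\le x+d+(|N|+C)(1,1)$, where $d\in\operatorname{cone}(d_1,d_2)$ and the martingale term satisfies $\mathbb E|N|^2\le CR$. Hence $G(X_\tau)\le\mathcal O_MG(x+(|N|+C)(1,1))$, and the error is $O(LR^{3/2})$.

*Diffusive.* Take a minimizer $P$ at $x$, or a limit of minimizers if $x$ is on an axis. By Lemma 5(a), the reward plus the expected change of $P(\tilde X)$ is at most $r_a+\mathbb EP(\Delta\tilde X)$. This quantity has nonpositive mean on tight cycles. Lemma 2(a,b) gives an error of $O(LR)$.

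*Shuttle.* In the auxiliary MDP, give rule $a$ the gain $-2\Gamma\ell_a$, and give a crossing the gain $(r_Z+\Gamma v_Z)/|\nu_Z|$. No cycle has positive mean gain, so (F1) provides potentials $\phi^0,\phi^1$ for the two sides. Consider
$$H=\Gamma s^2+\phi^0(q)(s-u)+\phi^1(q)u.$$
In its expected one-step change, the coefficient of $s-u$ is $-2\Gamma\ell_a+\mathbb E\phi^0(q')-\phi^0(q)\le0$. The coefficient of $u$ is nonpositive in the same way. What remains, with the reward added, is
$$g_a=r_a+\Gamma v_a+\mathbb E\big[\phi^0(q')\Delta(s-u)+\phi^1(q')\Delta u\big].$$
On a tight cycle both potentials are superharmonic, hence constant. So $g_Z=r_Z+\Gamma v_Z+(\phi^1-\phi^0)\nu_Z$, which is nonpositive by the inequality for crossings.

Lemma 2 now gives $\mathbb E[\text{reward}+\Gamma s_\tau^2]\le\Gamma(w\cdot x)^2+CR$. Scaling this inequality proves both claims.

*Proof of (ii).* For a linear component, use Lemma 2(c), or the empty phase if the optimal $t$ is below $R^{3/4}$. Do the same for a shuttle whose maximum is attained by $G$.

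For any other shuttle, repeat a tour attaining $\Gamma$ until $s\le\sqrt R$, and then give up. By Lemma 4, each tour earns at least $(1-CR^{-1/6})\Gamma$ times the expected decrease of $s^2$. Summing proves the bound.

For a diffusive component, take $P$, $Z$ and the sector from Lemma 5. Use the empty phase if $P(x)=G(x)$, or if a contact side is within $2\sqrt R$. Otherwise apply Lemma 3 with $g=r$. Stop, between pushes, as soon as $X$ comes within $\sqrt{|X|}$ of a contact side or passes it.

The final point is safe, because it follows a completed push or a single step from distance $\sqrt{|X|}$ to both axes. There $|P-G|\le CL|X_\tau|^{3/2}$. Part (i) shows that $\mathbb E\tau<\infty$, $\mathbb E|X_\tau|^2\le CR^2$ and $B(R)\le CR^2$. So the total error is $O(LR^{3/2})$. ∎

The last policy works from every point of the sector with the same $P$. Comparing it with (i) at large scales shows that $\mathcal O_MG=P$ on that sector. We record the consequence.

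> **(S)** For diffusive $M$, on each maximal open sector where $\mathcal O_MG>G$, the function $\mathcal O_MG$ is one admissible form $P$ with $r_Z+\lambda_Z(P)=0$ for some tight $Z$.

Taylor expansion shows that the profile $p$ of such a form satisfies
$$p''=h(t,p,p'),\tag{3}$$
where $h$ is affine in $(p,p')$ with bounded coefficients. Indeed, the coefficient of $p''$ in $\lambda_Z$ is half of $t^2\sigma_{11}-2t(1-t)\sigma_{12}+(1-t)^2\sigma_{22}$, which is positive on $[0,1]$.

**Lemma 6.** For each $\varepsilon>0$, we have $\operatorname{Lip}\widehat{\mathcal O_MG}\le(1+\varepsilon)\operatorname{Lip}\hat G+C_\varepsilon(1+\|G\|)$.

*Proof.* We have $\|\mathcal O_MG\|\le C(1+\|G\|)$. Only the diffusive case is not immediate, and there it suffices to consider the intervals in (S).

On an interval of length at least $\delta$, a quadratic has derivative at most $C/\delta$ times its supremum. On a shorter interval with two contact ends, $|p'|\le\operatorname{Lip}\hat G$ somewhere, by the mean value theorem. At a reflecting end, $|p'|\le Cp$. In either case, (3) extends the bound across the interval, with a factor $1+O(\delta)$ and an additive term $O(1+\|G\|)$. ∎

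### 3.3 Components That Are Not Tame

**Proposition 2.** If $M$ satisfies Definition 1, then $W(n)=\Omega(n^3)$. If it does not, and $M$ is not tame, then $W(n)=\infty$ for all large $n$.

*Proof.* *Exceptional components.* Start with $u\approx s/2$ in the conserving end component. We can stay in it, with $u/s\in[1/4,3/4]$, for $\Omega(s^2)$ expected steps. To do so, run a cycle of zero drift for at most $s^2$ steps, until $u$ leaves this range. If there is no such cycle, alternate two cycles of opposite drifts for $s^2$ steps.

Then recenter $u$ by a converting cycle and walk back. This changes $s$ by an amount with mean $O(1)$ and variance $O(s)$. For small $\varepsilon$, Doob's inequality shows that $\varepsilon n$ repetitions keep $s$ within a factor 2 with probability at least $1/2$. Hence $W(n)=\Omega(n^3)$.

For the remaining cases, suppose that $W$ is finite everywhere.

*Expanding components.* If $\mathcal W_M=\{0\}$, some convex combination of drifts is strictly positive. Running these cycles in turn, for long enough fixed times, survives forever with positive probability.

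Otherwise, up to symmetry, $\mathcal W_M$ is the ray through $(1,0)$. A cycle excluding $(1,\varepsilon)$ for arbitrarily small $\varepsilon$ has drift $(0,\mu_2)$ with $\mu_2>0$. Run it from $(R,R)$. Optional stopping gives $\mathbb E(X_T)_1\ge R-C$. But the second counter fails at time $t$ with probability at most $e^{-c(R+t)}$, so $\mathbb E(X_T)_1\le o(1)$. This is a contradiction.

*A bound on $B$.* In a component that is not expanding, $B(R)$ is finite by Lemma 2(a). Choose $\rho$ and a policy attaining at least $B(R)/2$. Then $\rho\ge R/\sqrt2$.

After reaching $\rho$, we can walk to any location and keep both counters above $\rho/2$, with probability at least $1/2$. Therefore
$$B(R)\ge\frac{B(R)}{2\rho^2}\cdot\frac12\cdot B(\rho/2).$$
This means $B(\rho/2)\le4\rho^2$. Hence
$$B(R)\le16R^2\quad\text{for arbitrarily large }R.\tag{4}$$

*Lossy components.* Some tight cycle has $\lambda_Z(\Phi)\ge0$. Apply Lemma 3 from $(R,R)$ with $P=\Phi$ and $g=0$, declaring each axis with positive rate reflecting. Stop at $T$ or on giving up.

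On an axis with rate zero, $\Phi$ vanishes. So the expected final value is $O(R)$, and $R^2\le CB(R)^{3/4}$. This contradicts (4).

*Lossless components.* We construct a repeatable block of play. Writing $\sigma^2=\mathbb E(\Delta s)^2$, it will satisfy
$$\sigma^2\ge c,\qquad \mathbb E\Delta(s^2)\ge-C\sigma^2s^{-1/3},\qquad |\Delta s|=O(s^{2/3}),$$
including the negligible loss from giving up. There are three cases.

- A tour has $\bar v\ge2\bar\ell>0$. Use Lemma 4.
- A tour has $\bar\ell=0$. Then $s$ is a martingale during the tour. Its rules form an end component with cycles of opposite drifts. As $M$ is not exceptional, one of these rules has $v_a>0$, so $\sigma^2\ge c$.
- A tight cycle has $\nu_Z=0$. As $M$ is not exceptional, $v_Z>0$. From $u\approx s/2$, run $Z$ for $Ks$ steps and recenter. Then $\mathbb E\Delta(s^2)\ge Kv_Zs-Cs>0$ for large $K$.

Repeat the block until giving up. For a large constant $K'$, the function $-\max(K'2^j-s,0)^2$ is concave and nondecreasing in $s$. Each block at scale $2^j$ lowers its expectation by at least $\sigma^2$, and no other block raises it. So the expected sum of $\sigma^2$ over blocks at that scale is $O(\pi_j4^j)$.

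Optional stopping and (1) give $R^2\le C\sum_j\pi_j2^{5j/3}+CR\le CB(R)^{5/6}$. This contradicts (4). ∎

### 3.4 Combining the Components

Assume from now on that all components are tame. Let $\mathcal N$ be the set of components from which a quadratic component is reachable, including the quadratic ones. For a family $G=(G_M)$, put
$$(\mathcal EG)_M=\max_{a\text{ exit of }M}\ \sum_{M'}p(a,M')G_{M'},$$
with value zero if $M$ has no exit. For vectors, take the maximum coordinatewise.

We first treat the components outside $\mathcal N$. Consider the following linear program in vectors $y_M\ge0$, for $M\notin\mathcal N$:
$$y_{M,1}\ge\kappa_1y_{M,2},\qquad y_{M,2}\ge\kappa_2y_{M,1},\qquad y_M\ge(\mathcal Ey)_M+(1,1).\tag{5}$$

**Proposition 3.** If (5) is feasible, the value is $O(R)$ outside $\mathcal N$. Otherwise $W(n)=\infty$ for all large $n$.

*Proof.* Suppose $y$ is feasible. Up to $O(1)$ per round, $y_M\cdot X$ is a supermartingale that drops by $|X|$ at every exit. So the counter sizes at the starts of rounds have expected sum $O(R)$. By Lemma 2(b), each round has expected length linear in its starting size.

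Suppose (5) is infeasible. Put $\Pi_M(y)=(\max(y_1,\kappa_1y_2),\max(y_2,\kappa_2y_1))$. The iteration $y_M\leftarrow\Pi_M((\mathcal Ey)_M+(1,1))$ from zero is increasing, and it is unbounded because a limit would be feasible. A limit point of the normalized iterates gives $y\ge0$, $y\ne0$, with $y_M\le\Pi_M((\mathcal Ey)_M)$.

Maintain a designated counter $i$ with $y_{M,i}>0$, and give up if that weight becomes zero. The last inequality prescribes an exit for each round. It also says whether to keep the designated counter or first convert it by Lemma 2(c), designating the other one. Apart from the conversion and transit errors, $y_{M,i}X_i$ does not decrease in expectation.

Pretend that the other counter never exceeds the designated one at the start of a round. Any such lowering produces a safe point, so Lemma 1 still applies. Let $A_k$ be the expectation of $y_{M,i}X_i$ in round $k$. By Hölder's inequality and (F3),
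$$A_{k+1}\ge A_k-C\theta^{k/4}(1+A_k)^{3/4}-\varepsilon_k,\qquad\sum_k\varepsilon_k\le C.$$
For large $A_0$, this gives $A_k\ge A_0/2$ for every $k$.

If $\mathbb ET$ were finite, then $\sup_{t\le T}|X_t|$ would be integrable. The number of rounds is almost surely finite, so $A_k\to0$, a contradiction. ∎

Define $(\mathcal TG)_M=\mathcal O_M(\mathcal EG)_M$, and define $\mathcal T_0$ likewise from $\mathcal O^0_M$.

**Theorem 2.** Suppose all components are tame and (5) is feasible. If the increasing sequence $\mathcal T^k0$ is unbounded, then $W(n)=\infty$ for large $n$. Otherwise it converges to the least fixed point $V$ of $\mathcal T$. In that case, for $q\in M$,
$$\mathrm{val}(q,x)\le V_M(x)+CR^{11/6},$$
and $\mathrm{val}(q,x)\ge V_M(x)-CR^{11/6}$ for safe $x$.

*Proof sketch.* Each round makes an error of order $|X|^{11/6}$. Rounds survive with exponentially small probability. So these errors are summable even when second moments do not decay, which is the balanced case. If second moments grow, we discount just enough to recover summability.

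*Proof.* *Step 1: moments.* Let $N_M=|x|^2$ on $\mathcal N$ and $N_M=0$ elsewhere. By submultiplicativity, $\Lambda=\lim_k\|\mathcal T_0^kN\|^{1/k}$ exists. Let $R_k$ be $1+|X|$ at the start of round $k$ if that round takes place in $\mathcal N$, and zero otherwise.

Fix $\Lambda'>\max(\Lambda,1)$, and choose $k_0$ with $\|\mathcal T_0^{k_0}N\|\le\Lambda'^{k_0}/2$. Applying Proposition 1(i) $k_0$ times gives $\mathbb ER_{k_0}^2\le\Lambda'^{k_0}R^2/2+CR^{11/6}$. Iterating, every policy has $\mathbb ER_k^2\le C\Lambda'^kR^2$. Hölder's inequality and (F3) give
$$\mathbb ER_k^{11/6}\le C\big(\Lambda'^{11/12}\theta^{1/12}\big)^kR^{11/6}.$$
Take $\Lambda'$ so close to $\max(\Lambda,1)$ that the base is smaller than $\max(\Lambda,1)$. Set $\eta=1$ if $\Lambda\le1$. Otherwise take $\eta<1$ slightly larger than $1/\Lambda$. Then every policy satisfies
$$\sum_k\eta^k\,\mathbb ER_k^{11/6}\le CR^{11/6}.\tag{6}$$

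*Step 2: lower bound.* Put $U^0=0$ and $U^{k+1}=\mathcal T(\eta U^k)$. These functions increase with $k$ and vanish outside $\mathcal N$. Apply Lemma 6 with $(1+\varepsilon)\theta<1$, weighting component $M$ by $1/\omega_M$. It gives $\operatorname{Lip}\hat U^k\le C(1+\|U^k\|)$, with $C$ independent of $k$.

Play $k$ rounds. In round $j$, use Proposition 1(ii) with payoff $\eta\,\mathcal EU^{k-j-1}$, and then take a maximizing exit. Sum the resulting inequalities with weights $\eta^j$. By (6) and Lemma 1, for safe $x$,
$$\mathrm{val}(q,x)\ge U^k_M(x)-C(1+\|U^k\|)R^{11/6}.\tag{7}$$
Monotonicity gives $\max_MU_M^k(n,n)\ge n^2\|U^k\|$. So if $U^k$ is unbounded, (7) gives $W(n)=\infty$ for every sufficiently large $n$.

*Step 3: bounded iterates force $\Lambda\le1$.* If $U^k$ is bounded, it converges uniformly to a Lipschitz $U=\mathcal T(\eta U)$. In particular, $\mathcal T_0U\le U/\eta$.

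On quadratic components, $U_M\ge cx_1x_2$, because rewards are positive. This bound propagates through exits to all of $\mathcal N$. We claim that
$$\mathcal T_0N\le N+CU.$$
This is clear away from the axes. If $M\in\mathcal N$ has $\kappa_1>0$, then $U_M(1,0)\ge U_M((1,0)+d_1/2)>0$, which gives the claim near $(1,0)$. If $\kappa_1=0$, then $\mathcal O_M^0N_M-N_M$ vanishes at $(1,0)$. Being Lipschitz, it is $O(x_1x_2)$ nearby. The other axis is symmetric.

Subadditivity now gives $\mathcal T_0^kN\le N+Ck\eta^{-k}U$, so $\Lambda\le1/\eta$. By the choice of $\eta$, this forces $\Lambda\le1$ and $\eta=1$.

*Step 4: conclusion.* If $\mathcal T^k0$ is unbounded, Step 3 shows that $U^k$ is unbounded, and Step 2 applies. If $\mathcal T^k0$ is bounded, so is $U^k$. Then $\eta=1$, and (7) gives the lower bound.

For the upper bound, apply Proposition 1(i) with payoff $\mathcal EV$ in every round in $\mathcal N$, and sum by (6). After leaving $\mathcal N$, Proposition 3 and Lemma 2(a) bound the remaining reward by $C\sum_k\mathbb ER_k$. ∎

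## 4 Computational Results

Each application of $\mathcal T$ can create new pieces, so the limit might have infinitely many. We show that this does not happen.

### 4.1 An Envelope Lemma

Call a polynomial of degree at most two a *quadratic*. A *plane* is a set $\{p:\lambda(p)=k\}$ of quadratics, where $\lambda$ is linear and $\lambda((\cdot-t)^2)>0$ for all $t\in[0,1]$.

As in (3), the condition $\lambda(p)\le k$ can be written at any $t$ as $p''\le h(t,p,p')$, with equality on the plane. For the planes under consideration, let $C_0\ge1$ bound the coefficients of $p$ and $p'$ in $h$. This bound does not depend on $k$.

**Lemma 7.** Let $I\subseteq[0,1]$ be an open interval of length at most $1/(4C_0)$. Let $e_1,\dots,e_n$ be continuous on $I$, and let $m=\max_ie_i$. Suppose $e_i$ coincides with a quadratic near each point where $e_i=m$. Suppose also that each $i$ satisfies one of the following.

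- (A) Each such quadratic lies in one of finitely many given planes and is at least $e_i$ on all of $I$.
- (B) All such quadratics lie in one given plane, and they differ by multiples of one polynomial that is positive on $I$.

Then $m$ has at most a number of quadratic pieces computable from the number $J$ of pairs (index, plane). On each piece, some single $e_i$ equals $m$.

*Proof.* Locally, $m$ is a maximum of finitely many quadratics. So its derivative jumps only upward.

*A comparison principle.* Suppose $f$ is piecewise smooth, its derivative jumps only upward, and $f''\ge-C_0(|f|+|f'|)$. If $t<t'$, $f(t)\ge0$, $f'(t+)\ge0$ and $f(t')\le0$, then $f=0$ on $[t,t']$.

To see this, let $\sigma$ be the supremum of $\max(-f',0)$ on $[t,t']$. Then $|f|\le\sigma$ there. Wherever $-f'$ is positive, it grows at rate at most $2C_0\sigma$. Hence $\sigma\le\sigma/2$, so $\sigma=0$ and $f=0$. The mirror statement holds as well.

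Say that $p$ *supports* $m$ at $t$ if $p(t)=m(t)$ and $p'(t)\in[m'(t-),m'(t+)]$. We obtain:

> $(*)$ If $p$ supports $m$ at a point and $m-p$ satisfies the differential inequality above on an interval containing that point, then $p\le m$ on that interval, and the set where they agree is an interval.

We use induction on the number of pairs (index, plane) that occur at points where $e_i=m$. Consider only the planes of those pairs.

*Ties between planes.* At a triple $(t,m(t),b)$ with $b\in[m'(t-),m'(t+)]$, call a plane *lowest* if it minimizes $h$. Suppose two distinct planes are lowest. The supporting quadratic $p$ with slope $b$ and this minimal second derivative lies in both. It satisfies $p''\le h(\cdot,p,p')$ for every plane. Since each piece of $m$ lies in some plane, $(*)$ applies to $p$.

The two planes meet in a line $p_0+\mathbb Rp_1$. Cut $I$ at the zeros of $p_1$, for every pair of planes. Within one remaining interval, suppose the same planes tie at $t$ and $t'$, with supporting quadratics $p$ and $\tilde p$. Both are at most $m$, and their difference has constant sign. Hence $p=\tilde p$, and $(*)$ gives $m=p$ on $[t,t']$.

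So, after $O(J^4)$ cuts, each interval either carries a single quadratic piece of $m$ or contains no tie.

*Intervals without ties.* The triples $(t,m(t),b)$ over such an interval form a conn'ected curve. So one plane $\Pi$ is lowest throughout, and $(*)$ applies to every supporting quadratic in $\Pi$.

Fix a pair $(i,\Pi)$. Suppose it occurs at $t<t'$, with quadratics $p$ and $\tilde p$. Both are at most $m$. In case (A), $p(t')\ge e_i(t')=m(t')$. In case (B), $p-\tilde p$ has constant sign, so $p=\tilde p$. Either way, $m=p$ on $[t,t']$.

Thus all occurrences of this pair lie in one piece of $m$. On either side of that piece, fewer pairs occur. The number of pieces therefore satisfies $F(J)\le O(J^4)(1+F(J-1))$.

Finally, near an interior point of a piece, some $e_i$ coincides with $m$. This equality extends across the piece, because $e_i$ is a quadratic near every point where it equals $m$. ∎

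### 4.2 The Fixed Point Has Finitely Many Pieces

**Theorem 3.** If all components are tame, one can compute $D$ such that every fixed point of $\mathcal T$ with entries in $\mathcal G$ is given by quadratic forms on at most $D$ sectors.

*Proof.* Call the components *nodes*. Replace each linear node by a trivial node with exits to two copies, one for each direction $d_i$. Both copies inherit the original exits. This leaves the fixed-point equation unchanged. Property (F3) persists with weights $2\omega_M$ on the original nodes and $2\omega_M-1$ on the copies.

Let $I$ be an interval on which each node in a set $F$ has a single quadratic profile. Initially $I=(0,1)$ and $F$ consists of the shuttles. We show that a computable number of cuts divides $I$ into intervals on each of which either all profiles are quadratic or $F$ can be enlarged. Induction on the number of nodes outside $F$ then proves the theorem.

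Let $b_M=\hat V_M$ for $M\in F$, and let $b_M=(\mathcal Eb)_M$ otherwise. By (F3), this system is a contraction, and $b\le\hat V$. Its solution is the maximum, over the finitely many choices of one exit per node, of quadratics. After computably many cuts, we may therefore assume that each $b_M$ is a quadratic. We may also assume that $I$ is short enough for Lemma 7.

Put $e_M=(\hat V_M-b_M)/\omega_M\ge0$ and $m=\max_Me_M$. If $M\notin F$ and $V_M=(\mathcal EV)_M$ at some point, then (F3) gives $e_M\le\theta m$ there. Consequently,
$$e_M=m>0\quad\Longrightarrow\quad V_M>(\mathcal EV)_M.$$
Near such a point, $e_M$ is a quadratic, of one of two kinds.

- For a diffusive node, it comes from an admissible form by (S). That form bounds $V_M$ from above everywhere and satisfies $\lambda_Z(P)=-r_Z$ for one of finitely many $Z$. This is condition (A).
- For a copy with direction $d_1$ and $\kappa_1>0$, the form is a multiple of $(\kappa_1x_1+x_2)^2$. All these forms lie in the plane $\alpha-\kappa_1\gamma+\kappa_1^2\beta=0$. This is condition (B), and $d_2$ is symmetric.

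Subtracting $b_M$ and dividing by $\omega_M$ only translates these planes. So $C_0$ is computable from the MDP.

To handle the zeros of $m$, add the constant function $\varepsilon>0$ to the family. It satisfies (A) with the plane $p''=0$. By Lemma 7, the set $\{m>\varepsilon\}$ is covered by a bounded number of closed intervals, on each of which some node outside $F$ has a quadratic profile. The bound is independent of $\varepsilon$.

Let $\varepsilon\to0$ along a subsequence on which the endpoints converge and the nodes are fixed. This gives such a cover of $\{m>0\}$. On the remaining intervals $m=0$, so $\hat V=b$ is quadratic. ∎

### 4.3 The Algorithm

**The Algorithm Classify.**

1. *Components.* Enumerate the components, cycles and tours. If some component is not tame, report (c).
2. *Linear part.* If (5) is infeasible, report (c). Otherwise, if $\mathcal N$ is empty, report (a).
3. *Template.* Compute $D$ from Theorem 3. Introduce real variables for the breakpoints and coefficients of a continuous, nonnegative, nondecreasing family $V$ with $D$ quadratic pieces.
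4. *Constraint solving.* Decide whether $V=\mathcal TV$ has a solution in this template. If not, report (c). Otherwise report (b) and return the least solution.

*Proof of Theorem 1.* All data in Steps 1 and 2 are rational and computable. By Definition 2, the equation $V=\mathcal TV$ is a first-order formula over the reals in the template parameters. So is the assertion that $V$ is the least solution. Quantifier elimination [Tarski, 1951] decides Step 4 and yields algebraic parameters. By Theorem 3, the template contains every fixed point.

Propositions 2 and 3 and Theorem 2 justify every report of (c). They give $W(n)=\infty$ for large $n$ unless the MDP is exceptional.

For (a), Proposition 3 gives the upper bound, and bounded increments with positive rewards give the lower bound. For (b), apply Theorem 2 and note that $V_M(1,1)>0$ on every quadratic component. ∎

## 5 Case Study

In Example 1, each location is its own component. Location $q_1$ is linear with $\kappa_1=2$, and $q_2$ is linear with $\kappa_2=2$. Location $q_3$ is diffusive with $V_{q_3}=x_1x_2$, and $V_{q_4}=0$.

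One pass through the outer loop multiplies $x_1$ by four. So every fixed point satisfies $V_{q_1}(1,0)\ge16p\,V_{q_1}(1,0)>0$, and the value is infinite for large $n$ when $p>1/16$.

For $p\le1/16$, assign $(2x_1+x_2)^2/2$ to $q_1$ and $(x_1+2x_2)^2/8$ to $q_2$. This family $G$ satisfies $\mathcal TG\le G$. Its value at $q_1$ is attained by converting everything at $q_1$, converting back until $x_1=2x_2$, and entering $q_3$. Hence, for safe $x$,
$$\mathrm{val}(q_1,x)=\tfrac12(2x_1+x_2)^2+O(R^{11/6}).$$
In particular, the value is finite at the threshold $p=1/16$.

If we delete $q_3$, then (5) is feasible exactly when $p<1/4$. The value is then infinite at the threshold $p=1/4$. So both kinds of balanced behavior occur.

## 6 Related Works

*Succinct MDPs and probabilistic loops.* The use of potential functions and optional stopping for two-sided SSP bounds follows Chatterjee et al. [2018]. They allow signed rewards and general linear assignments, which we do not. Meyer and Giesl [2025] decide finiteness of expected runtime for a different class: single loops that choose randomly between two commuting diagonalizable updates.

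*VASS MDPs.* Brázdil et al. [2012] study the minimization of expected termination time with one counter. The closest earlier work is Brázdil et al. [2019], whose analysis of end components by linear weight functions underlies our cone $\mathcal W_M$. As I recall, the mechanism of Example 1, counter multiplication inside a randomly repeated loop, also appears in that line of work as an obstacle to handling general control graphs.

Ajdarów and Kučera [2023] and Ajdarów [2026] classify growth estimates that hold with probability tending to one. These estimates discard rare runs, which can determine the expectation.

*Random walks in a quadrant.* For a single zero-drift walk, the role of the covariance in finiteness of the exit time is classical [Klein Haneveld and Pittenger, 1990]. Lyapunov functions adapted to oblique reflection, such as $\Phi$, come from the theory developed by Varadhan and Williams [1985] and Fayolle et al. [1995]; see also da Costa et al. [2023]. Supporting a function by members of a two-parameter family, as in Lemma 7, is in the spirit of Beckenbach [1937].

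## 7 Conclusion

For additive succinct MDPs with two guard inequalities and positive rewards, linear and quadratic bounds on the sup-value are decidable under arbitrary finite control flow. The quadratic leading term is computable, and piecewise quadratic templates suffice to express it.

Several questions remain open. For exceptional MDPs we prove only a cubic lower bound, and we do not decide finiteness. We make no claim that the algorithm is efficient. Signed rewards are not covered, and the envelope argument relies on having only two counters.
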